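\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title[A square root law in dynamical sampling]{A Square Root Law for Generic System Identification in Dynamical Sampling with Finite Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{2020 Mathematics Subject Classification: 94A20, 94A12, 93B30, 14N07.\\
\indent Key words. Dynamical sampling, system identification, finite impulse response, generic identifiability.}

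\begin{document}

\begin{abstract}
We study the recovery of an unknown filter $a$ and an unknown initial state $x$ from the samples $(a^l*x)(m\Z)$, $l=0,\dots,N-1$, when both are known to be supported in $[-r,r]$. Prony type methods use $N=2m$ time levels. We show that for almost every typical low pass filter and real state, the number of time levels needed for uniqueness is of order $\sqrt m$, provided $r\ge 5m$. If $m\ge3$ is odd and $r\ge 6m^2$, this number is exactly the integer nearest to $\sqrt{3m}$. On $\Z^d$, for generic filters and states supported in a known and sufficiently large cube, we determine to within one the number of time levels needed for recovery up to modulation. It is of order $m^{d/(d+1)}$, although $m^d$ frequencies are aliased together. The recovery is Lipschitz stable at generic pairs, with a constant that we do not estimate. The proofs do not give an efficient algorithm.
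\end{abstract}

\maketitle

\section{Introduction}

\subsection{The dynamical sampling problem}
A sensor is expensive to install and cheap to read again. Dynamical sampling asks to what extent repeated readings of an evolving signal can replace missing sensors \cite{LV,ADK1,survey}. For a convolution operator on $\ell^2(\Z)$ the exchange rate is linear. If one keeps every $m$-th location, then $m$ frequencies are aliased together, and at least $m$ time levels are needed to separate them, even if the filter is known \cite{ADK2}.

In system identification the filter is unknown as well. Aldroubi and Krishtal \cite{AK} on cyclic groups, and Tang \cite{Tang} on $\Z$, proved that $2m$ time levels then suffice for a typical low pass filter and almost every state. Tang's algorithms are designed for filters and states of finite impulse response with a known bound on their supports. We show that in this setting, for generic pairs whose supports span sufficiently many sensors, the exchange rate is quadratic: $N$ time levels pay for a sensor spacing of about $N^2/3$.

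\subsection{Problem Statement}
Let $m\ge2$, let $a^l$ denote the $l$-fold convolution of $a$, and let
\begin{equation}\label{samples}
y_l=(a^l*x)(m\Z),\qquad l=0,\dots,N-1 .
\end{equation}
As in \cite{Tang}, $a$ is a \emph{typical low pass filter} if $\hat a$ is real, symmetric and strictly decreasing on $[0,\frac12]$, with $\hat a(0)=1$ and $|\hat a|\le1$. Let $\cL_r$ be the set of such filters supported in $[-r,r]$, and identify the real states supported there with $\R^{2r+1}$. Our question is the following.

\smallskip
\textit{What is the least number $N^*(m,r)$ of time levels such that almost every $(a,x)\in\cL_r\times\R^{2r+1}$ is the only pair in this set with its samples \eqref{samples}?}
\smallskip

For odd $m$, \cite{Tang} gives $N^*\le 2m$. Theorem \ref{main} shows that
\[
N^*(m,r)=\text{the integer nearest to }\sqrt{3m}\qquad(m\text{ odd},\ r\ge6m^2),
\]
and that $\sqrt{3m}-1<N^*\le\lceil\sqrt{6m+2}\,\rceil$ for all $m\ge2$ and $r\ge5m$. For example, when $m=101$ and $r\ge 6m^2$, one needs $17$ time levels in place of $202$.

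The lower bound is a count. The support of $a^l*x$ grows linearly in $l$, so about $N(N+1)r/m$ samples can be nonzero, and there are $3r+1$ unknowns. The main work is to show that these highly structured samples determine the pair globally as soon as they outnumber the unknowns. To see why this might be true, think of a filter made of two short pieces $a_{\rm I}$ and $a_{\rm II}$, placed a large multiple of $m$ apart. At time $l$ the sensors see $l+1$ separate echoes $a_{\rm I}^{l-i}*a_{\rm II}^{i}*x$. Thus $N$ time levels act as $N(N+1)/2$ channels.

The closest earlier results are those of \cite{AK,Tang}; see also \cite[Section 4]{survey}. Later work on this model treats random noise \cite{noise} and outliers \cite{CHWY}. These papers solve one Prony problem at each frequency, and so they need a number of time levels proportional to $m$. Phaseless samples are studied in \cite{BH}. Gong \cite{Gong} gives a Jacobian criterion for generic local identifiability of an unstructured matrix from several trajectories. Identifiability near the parameter count is known for blind deconvolution with generic subspace constraints \cite{LLB}, whereas here the subspaces and the sampling pattern are fixed. We know of no earlier result that identifies the filter and the state in this model from $o(m)$ time levels.

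Our proof leads to a linear problem about sums of powers of polynomials. It resembles the problems that arise from Terracini's lemma in the study of Waring rank; see \cite{LORS} for sums of powers of binary forms with a single exponent. We borrow three ideas from algebraic geometry: degeneration to monomial subspaces, as in Dumnicki's cutting method \cite{Dum}; the use of Wronskians to control such limits, as in Eisenbud and Harris \cite{EH}; and the independence of general tangent vectors, due to Ciliberto and Miranda \cite{CM}. The principle that a surplus of infinitesimal information can force global uniqueness is known for secant varieties \cite{CaM}. Proposition \ref{rigid} is a statement of this kind with a different proof. Apart from basic dimension theory, we prove everything that we use.

\subsection{Notations}
We work on $\Z^d$, with sensors on $m\Z^d$, and put $M=m^d$. A finitely supported sequence $(x_n)$ is identified with the Laurent polynomial $x(z)=\sum x_nz^n$ in $\cR=\C[z_1^{\pm1},\dots,z_d^{\pm1}]$, so that convolution becomes multiplication. We treat two classes of filters together:
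\[
\cF=\cR\ \text{ and }\ g=1,\qquad\text{or}\qquad \cF=\{a\in\cR: a_{-n}=a_n\}\ \text{ and }\ g=2 .
\]
Filters of the second class are called symmetric. Put $M'=\lceil M/g\rceil$. The subspaces $\cR_r$ and $\cF_r$ consist of the elements supported in $[-r,r]^d$. Given integer support bounds $p$ for the filter and $q$ for the state, we write
\begin{gather*}
\cE=\cF_p\times\cR_q,\qquad \cE^+=\cF_{p+m}\times\cR_{q+m},\\
P=\lfloor p/m\rfloor-1,\qquad Q=\lfloor q/m\rfloor-1 .
\end{gather*}
By $\cP_k$ we denote the polynomials in $d$ variables of degree at most $k$ in each variable. A property is \emph{generic} if it holds outside a proper algebraic subset. We often use that a matrix depending polynomially on parameters attains its maximal rank generically.

Let $\Gamma=\{\zeta\in\C^d:\zeta_i^m=1\text{ for all }i\}$. Sampling on $m\Z^d$ is the projection
\begin{equation}\label{poisson}
\Pi x(z)=\sum_{n\in m\Z^d}x_nz^n=\frac1M\sum_{\zeta\in\Gamma}x(\zeta z).
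\end{equation}
The data of a pair $f=(a,x)$ are $F(f)=(\Pi(a^lx))_{0\le l<N}$. The differential of $F$ at $f$ is
\[
J_f(h,v)=\big(\Pi(a^lv+la^{l-1}xh)\big)_{0\le l<N},\qquad (h,v)\in\cF\times\cR .
\]
The \emph{modulations} $(a(\zeta z),x(\zeta z))$, $\zeta\in\Gamma$, all have the same data.

\begin{definition}
A pair $f\in\cE$ is \emph{identifiable} if every $f'\in\cE$ with $F(f')=F(f)$ is a modulation of $f$. It is \emph{regularly identifiable} if, in addition, $J_{f'}$ is injective on $\cE$ for every such $f'$.
\end{definition}

Note that the competitor $f'$ is not assumed to be generic.

Section \ref{noisefree} reduces generic identifiability to a linear problem in any dimension, solves that problem for $d=1$, and proves the square root law. Section \ref{higher} treats $\Z^d$, and Section \ref{perturb} treats noisy data. Section \ref{examples} contains examples, and Section \ref{conclusion} lists what remains open.

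\section{Noise-free recovery}\label{noisefree}

Put $u_i=z_i^m+z_i^{-m}$ and $\C[u]=\C[u_1,\dots,u_d]$. If $\Pi\phi=\phi$, then $\Pi(\phi x)=\phi\,\Pi x$. Hence $\Pi$ and $J_f$ are $\C[u]$-linear.

\begin{lemma}\label{basis}
Consider the $(2m)^d$ products $b=b_1(z_1)\cdots b_d(z_d)$ in which each factor is one of
\[
z^n+z^{-n}\quad(0\le n<m),\qquad z^n-z^{-n}\quad(1\le n\le m).
\]
They form a basis of $\cR$ over $\C[u]$. Exactly $(2m)^d/g$ of them lie in $\cF$, and these form a basis of $\cF$ over $\C[u]$. The spaces $\cR_r$ and $\cF_r$ are spanned over $\C$ by the elements $u^kb$ that they contain. Moreover, $u^kb\in\cR_r$ if $\max k_i\le\lfloor r/m\rfloor-1$, and only if $\max k_i\le\lfloor r/m\rfloor$.
\end{lemma}

\begin{proof}
Let $d=1$. The elements $u^k(z^n+z^{-n})$ are symmetric, and their degrees $mk+n$ take each value $0,1,2,\dots$ once. The elements $u^k(z^n-z^{-n})$ are antisymmetric, and their degrees take each value $1,2,\dots$ once. This proves the lemma for $d=1$. In general, take tensor products, and note that $u^kb$ is symmetric or antisymmetric according to the parity of the number of antisymmetric factors.
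\end{proof}

\subsection{From the linearized problem to global uniqueness}
Injectivity of $J_f$ on $\cE$ gives only local uniqueness. We show that injectivity on the slightly larger space $\cE^+$ gives global uniqueness.

\begin{proposition}\label{rigid}
Let $N\ge3$ and $p,q\ge3m$. If $J_f$ is injective on $\cE^+$ for one $f\in\cE$, then a generic pair in $\cE$ is regularly identifiable.
\end{proposition}

\begin{proof}
\emph{Step 1. A second solution gives a local symmetry.}
The set $U$ of $f\in\cE$ for which $J_f$ is injective on $\cE^+$ is nonempty and Zariski open. So the Zariski closure $X$ of $F(\cE)$ is irreducible of dimension $\dim\cE$. Let $Z$ be the union of the singular locus of $X$ and the closure of $F(\cE\setminus U)$. Then $\dim Z<\dim X$, and $F^{-1}(Z)$ is a proper algebraic subset of $\cE$.

Let $f_0=(a_0,x_0)\notin F^{-1}(Z)$, and let $f_0'=(a_0',x_0')\in\cE$ have the same data. Both pairs lie in $U$, so it only remains to show that $f_0'$ is a modulation of $f_0$. At both pairs $F$ is a local biholomorphism onto the smooth part of $X$. Hence there are a ball $O\subset U$ around $f_0$ and an open holomorphic embedding $\Phi=(\Phi_1,\Phi_2):O\to U$ with $\Phi(f_0)=f_0'$ and $F\circ\Phi=F$. Differentiation gives
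\begin{equation}\label{chain}
J_{\Phi(f)}\,D\Phi_f=J_f\quad\text{on }\cE,\qquad f\in O .
\end{equation}

\emph{Step 2. $D\Phi_f$ commutes with $u$.}
Suppose that $\eta$ and $u_i\eta$ lie in $\cE$. Then $D\Phi_f(u_i\eta)-u_iD\Phi_f(\eta)$ lies in $\cE^+$. By \eqref{chain} and $\C[u]$-linearity it is annihilated by $J_{\Phi(f)}$, so it is zero. Call the basis elements $(b,0)$ and $(0,b)$ of $\cF\times\cR$ generators. By induction on $k$,
\begin{equation}\label{commute}
D\Phi_f(u^ke)=u^kD\Phi_f(e)\qquad\text{for every generator $e$ with }u^ke\in\cE .
\end{equation}

\emph{Step 3. $\Phi$ is linear.}
Differentiate \eqref{commute} in $f$ and use the symmetry of second derivatives. For generators $e,e'$ with $u^ke,\,u^{k'}e'\in\cE$ we get
\begin{equation}\label{second}
D^2\Phi_f(u^ke,u^{k'}e')=u^{k+k'}D^2\Phi_f(e,e').
\end{equation}
Let $e=(b,0)$ and let $e'$ be any generator. Since $P,Q\ge2$, we may take $u^k=u_1^P$ and $u^{k'}=u_1^2$. The first component $\phi$ of $D^2\Phi_f(e,e')$ then satisfies $u_1^{P+2}\phi\in\cF_p$. As $P+2>\lfloor p/m\rfloor$, Lemma \ref{basis} forces $\phi=0$. By \eqref{second}, $D^2\Phi_1$ vanishes whenever one of its arguments lies in $\cF_p\times\{0\}$. So the partial derivative $T_1=\partial_a\Phi_1$ is constant on $O$. In the same way $T_2=\partial_x\Phi_2$ is constant.

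For $f=(a,x)$, the vectors $J_f(a,0)=(l\,\Pi(a^lx))_l$ and $J_f(0,x)=F(f)$ depend only on the data. Therefore \eqref{chain} and the injectivity of $J_{\Phi(f)}$ give
\[
D\Phi_f(a,0)=(\Phi_1(f),0),\qquad D\Phi_f(0,x)=(0,\Phi_2(f)).
\]
Thus $\Phi(a,x)=(T_1a,T_2x)$, and $T_1,T_2$ are invertible on $\cF_p,\cR_q$. By \eqref{commute} they extend to $\C[u]$-linear maps of $\cF$ and $\cR$. The extension of $T_2$ is onto, because $\cR_q$ contains a basis of $\cR$ over $\C[u]$.

\emph{Step 4. $f_0'$ is a modulation of $f_0$.}
The identity $F\circ\Phi=F$ for $l=0,1,2$ gives, after polarization,
\begin{gather*}
\Pi(T_2x)=\Pi x,\qquad \Pi(T_1a\cdot T_2x)=\Pi(ax),\\
\Pi(T_1a\cdot T_1\tilde a\cdot T_2x)=\Pi(a\tilde ax).
\end{gather*}
By $\C[u]$-linearity these identities hold for all $a,\tilde a\in\cF$ and $x\in\cR$. If $\Pi(\phi\,T_2x)=0$ for all $x$, then $\phi=0$, since $T_2x$ can be any monomial. Comparing the third identity with the second one applied to $a\tilde a$, we obtain $T_1(a\tilde a)=T_1a\cdot T_1\tilde a$. If $\phi\in\cF$ and $\Pi\phi=\phi$, then
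\[
\Pi(T_1\phi\cdot T_2x)=\phi\,\Pi x=\Pi(\phi\,T_2x),
\]
so $T_1\phi=\phi$.

Now consider the Prony polynomial $\chi(\lambda)=\prod_{\zeta\in\Gamma}(\lambda-a_0(\zeta z))$. Its coefficients lie in $\cF$ and are fixed by $\Pi$. Applying the ring homomorphism $T_1$ to $\chi(a_0)=0$ gives $\chi(a_0')=0$. Since $\cR$ is an integral domain, $a_0'=a_0(\zeta z)$ for some $\zeta\in\Gamma$. The pairs $(a_0',x_0')$ and $(a_0',x_0(\zeta z))$ have the same data, so their difference lies in the kernel of $J_{f_0'}$. Hence $x_0'=x_0(\zeta z)$.
\end{proof}

\subsection{Reduction to a Prony problem with polynomial nodes}
Next we remove the lattice from the problem by magnifying a neighborhood of one complex frequency.

\begin{definition}
\emph{Condition} (H) holds if there are $\alpha_1,\dots,\alpha_M\in\cP_P$ and $\beta_1,\dots,\beta_M\in\cP_Q$ for which the system
\begin{equation}\label{model}
\sum_{j=1}^{M}\alpha_j^lv_j+l\sum_{j=1}^{M'}\alpha_j^{l-1}\beta_jh_j=0,\qquad l=0,\dots,N-1,
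\end{equation}
has only the zero solution with $h_j\in\cP_{P+2}$ and $v_j\in\cP_{Q+2}$.
\end{definition}

\begin{proposition}\label{zoom}
Let $p,q\ge m$. If \textup{(H)} holds, then $J_f$ is injective on $\cE^+$ for some $f\in\cE$.
\end{proposition}

\begin{proof}
For $\sigma\in\{\pm1\}^d$ let $\Omega_\sigma=\{(\zeta_i2^{\sigma_i})_i:\zeta\in\Gamma\}$, and let $\Omega$ be the union of these sets. It has $(2m)^d$ points, and $u$ takes one value $u^0$ on it. The map $z\mapsto u(z)$ has a local inverse $z_\omega(u)$ at each $\omega\in\Omega$, and $z_{\zeta\omega}=\zeta z_\omega$.

Every function on $\Omega$ is the restriction of an element of $\cR$. By Lemma \ref{basis} and a dimension count, the restrictions of the elements $b$ form a basis of the functions on $\Omega$. So a family of polynomials $\phi=(\phi_\omega(t))_{\omega\in\Omega}$ can be written uniquely as $\phi_\omega(t)=\sum_b\phi_b(t)b(\omega)$. For $\epsilon\neq0$ put
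\[
\phi^\epsilon=\sum_b\phi_b\Big(\frac{u-u^0}{\epsilon}\Big)\,b\ \in\cR .
\]
The map $\phi\mapsto\phi^\epsilon$ is a linear bijection, and $\phi^\epsilon$ is symmetric exactly when $\phi_\omega=\phi_{1/\omega}$ for all $\omega$. For fixed $t$,
\begin{equation}\label{limit}
\phi^\epsilon\big(z_\omega(u^0+\epsilon t)\big)=\sum_b\phi_b(t)\,b\big(z_\omega(u^0+\epsilon t)\big)\longrightarrow\phi_\omega(t)\qquad(\epsilon\to0).
\end{equation}
The convergence is uniform over families with bounded degrees and bounded coefficients.

Choose $(\alpha_j,\beta_j)_{j\le M}$ generic, so that \eqref{model} has only the zero solution after any permutation of the indices $j$. We define families $\alpha$ and $\beta$ as follows. If $g=1$, list each $\Omega_\sigma$ as $\omega_1,\dots,\omega_M$ and put $\alpha_{\omega_j}=\alpha_j$, $\beta_{\omega_j}=\beta_j$. If $g=2$, list each $\Omega_\sigma$ with $\sigma_1=1$ in this way and put
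\[
\alpha_{\omega_j}=\alpha_{1/\omega_j}=\alpha_j,\qquad
(\beta_{\omega_j},\beta_{1/\omega_j})=\begin{cases}(\beta_j,0),& j\le M',\\ (0,\beta_j),& j>M'.\end{cases}
\]
By Lemma \ref{basis}, $f^\epsilon=(\alpha^\epsilon,\beta^\epsilon)\in\cE$.

Suppose that for every $\epsilon\ne0$ the map $J_{f^\epsilon}$ has a nonzero kernel vector in $\cE^+$. Write it as $(h^\epsilon,v^\epsilon)$, where the families $h,v$ depend on $\epsilon$. By Lemma \ref{basis}, $h_\omega\in\cP_{P+2}$ and $v_\omega\in\cP_{Q+2}$. Normalize $(h,v)$ to have norm one, and pass to a limit along a sequence $\epsilon\to0$. By \eqref{poisson} and \eqref{limit}, the nonzero limit satisfies
\[
\sum_{\omega\in\Omega_\sigma}\big(\alpha_\omega^lv_\omega+l\alpha_\omega^{l-1}\beta_\omega h_\omega\big)=0\qquad\text{for all $\sigma$ and all }l<N .
\]
For each $\sigma$ at most $M'$ of the $\beta_\omega$ are nonzero. Hence all $v_\omega$ vanish, and $h_\omega=0$ whenever $\beta_\omega\ne0$. If $g=2$, we also have $h_\omega=h_{1/\omega}$. In both cases all $h_\omega$ vanish, which is a contradiction.
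\end{proof}

\subsection{The one dimensional case}
For $d=1$ we prove (H) whenever the system \eqref{model} has at least $5(N-1)$ more scalar equations than unknowns.

\begin{proposition}\label{oned}
Let $d=1$ and $P,Q\ge3$. Then \textup{(H)} holds if
\begin{equation}\label{count}
\binom N2P+N(Q-2)+5\ \ge\ M'(P+3)+m(Q+3).
\end{equation}
\end{proposition}

\begin{proof}
Put $B=Q+3$, $K=P+Q+3$ and $D_l=B+lP$. Let $Y=\bigoplus_{l<N}Y_l$, where the \emph{row} $Y_l$ is the space of polynomials of degree less than $D_l$. We set $\deg0=-\infty$. For $\alpha\in\cP_P$ and $\beta\in\cP_Q$, we call the linear maps
\[
v\mapsto(\alpha^lv)_l,\qquad (h,v)\mapsto(\alpha^lv+l\alpha^{l-1}\beta h)_l\qquad(h\in\cP_{P+2},\ v\in\cP_{Q+2})
\]
a \emph{small block} and a \emph{large block}. Their domains have dimensions $B$ and $K+3$. A subspace $W\subset Y$ \emph{has room for} $(i,j)$ if there are $i$ large and $j$ small blocks whose sum, as a map from the direct sum of their domains to $Y/W$, is injective. We must show that $\{0\}$ has room for $(M',m-M')$.

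\emph{Step 1. Degeneration.}
For $\delta=(\delta_l)$ with $0\le\delta_l\le D_l$, let $W(\delta)=\{y\in Y:\deg y_l<\delta_l\text{ for all }l\}$. Given any subspace $W$, let $W_l$ consist of the $l$-th components of those elements of $W$ that vanish in all rows of index greater than $l$. Put $\delta_l=\dim W_l$. We claim that if $W(\delta)$ has room for $(i,j)$, then so does $W$.

The subspaces of dimension $\dim W$ without room for $(i,j)$ form a closed subset of the Grassmannian. This subset is invariant under $(y_l)\mapsto(\lambda^ly_l)$ and $(y_l(t))\mapsto(y_l(t_0+\epsilon t))$ for $\lambda,\epsilon\neq0$, since these maps take blocks to blocks, up to a change of coordinates in the domain. As $\lambda\to\infty$, the first maps move $W$ to $\bigoplus W_l$. Choose $t_0$ at which the Wronskian of every nonzero $W_l$ is nonzero. Then $W_l$ has a basis with orders of vanishing $0,\dots,\delta_l-1$ at $t_0$. So, as $\epsilon\to0$, the second maps move $\bigoplus W_l$ to $W(\delta)$. This proves the claim.

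\emph{Step 2. Inserting one block.}
Put $n_l=D_l-\delta_l$. The quotient $Y/W(\delta)$ records the top $n_l$ coefficients in row $l$. Ranks on rows will refer to these coefficients.

Suppose that $n_l=0$ for $l>L$. Suppose also that a block with domain of dimension $k$ has rank $\varrho$ on row $L$ and is injective on rows $L$ and $L-1$ together. Add its image to $W(\delta)$ and apply Step 1. The result is $W(\delta')$, where
\[
\delta'_L=\delta_L+\varrho,\qquad \delta'_{L-1}=\delta_{L-1}+k-\varrho,\qquad \delta_l'=\delta_l\ \text{ otherwise}.
\]
If $W(\delta')$ has room for the remaining blocks, then $W(\delta)$ has room for all of them.

\emph{Step 3. Ranks of a generic block.}
Let $\deg\alpha=P$ and $\deg\beta=Q$. The kernel of a small block on row $l$ is given by $\deg v<B-n_l$. The kernel of a large block on row $l$ is given by
\begin{equation}\label{row}
\deg(\alpha v+l\beta h)<K-n_l .
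\end{equation}
Generic blocks have all of the following properties.
\begin{itemize}
\item[(a)] A small block has rank $\min(n_l,B)$ on row $l$.
\item[(b)] A large block has rank $\min(n_l,K)$ on row $l\ge1$.
\item[(c)] A large block is injective on two rows $l\ne l'$ if $l\ge1$, $n_l\ge K-3$ and $n_{l'}\ge6$.
\item[(d)] A large block is injective on rows $0$ and $1$ if $n_0=B$ and $n_1\ge P+3$.
\end{itemize}
Properties (a) and (d) are immediate. For (b), take $\alpha$ and $\beta$ coprime. The map $(h,v)\mapsto\alpha v+l\beta h$ has the three dimensional kernel $\{(\psi\alpha,-l\psi\beta):\deg\psi\le2\}$, so it is onto the polynomials of degree less than $K$.

For (c) one example suffices. Take $\alpha=t^3\tilde\alpha$ and $\beta=t^3\tilde\beta$ with $\tilde\alpha,\tilde\beta$ coprime. Since $K\ge9$, the polynomials in \eqref{row} for $l$ and $l'$ both have degree less than $K-6$. Subtracting them gives $\deg h<P-3=\deg\tilde\alpha$. The polynomial $\alpha v+l\beta h$ has degree less than $3$ and is divisible by $t^3$, so it vanishes. Hence $\tilde\alpha$ divides $h$, and $h=v=0$.

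\emph{Step 4. Induction.}
We show that $W(\delta)$ has room for $(i,j)$ if, for some $0\le L<N$,
\begin{itemize}
\item[(A)] $n_l=0$ for $l>L$, and $\delta_l=0$ for $l<L-1$;
\item[(B)] if $L\ge1$, then $\delta_{L-1}\le3\lfloor\delta_L/K\rfloor$, and $\delta_{L-1}=0$ in case $j>0$;
\item[(C)] $\sum_ln_l\ge i(K+3)+jB+5L$.
\end{itemize}
For $\delta=0$, $L=N-1$ and $(i,j)=(M',m-M')$, condition (C) is \eqref{count}. So this will finish the proof.

We use induction on $i+j+L$, and we may assume $i+j>0$. Inserting a block as in Step 2 preserves (C). If a change confined to rows $L$ and $L-1$ makes $n_L=0$, then (A) and (B) hold with $L-1$ in place of $L$.

If $L=0$, then (C) forces $(i,j)=(0,1)$ and $n_0=B$, and (a) applies. If $L\ge1$ and $n_L\le5$, we enlarge $W(\delta)$ by setting $n_L=0$ and pass to $L-1$, which preserves (C). So let $L\ge1$ and $n_L\ge6$.

Suppose $j>0$. Then $n_{L-1}=D_{L-1}\ge B$, and by (a) we can insert a small block. If $n_L\ge B$, only row $L$ changes, and we keep $L$. Otherwise $n_L$ becomes zero, and we pass to $L-1$.

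Suppose $j=0$. Since $\delta_L<D_L\le LK$, condition (B) gives $\delta_{L-1}\le3(L-1)$. If $L=1$, then $n_0=B$ and $n_1\le K$. Thus (C) forces $i=1$ and $n_1\ge P+3$, and (d) applies. If $L\ge2$, then
\[
n_{L-1}\ge K+(L-2)P-3(L-1)\ge K-3\ge6 .
\]
By (c) with $l=L-1$ and $l'=L$, we can insert a large block. If $n_L\ge K$, then by (b) $\delta_L$ grows by $K$ and $\delta_{L-1}$ grows by $3$. So (B) is preserved, and we keep $L$. Otherwise $n_L$ becomes zero, and we pass to $L-1$. This completes the induction.
\end{proof}

\begin{theorem}\label{unequal}
Let $d=1$, and let the filters be arbitrary $(g=1)$ or symmetric $(g=2)$.
\begin{enumerate}
\item If $N\ge3$, $p,q\ge4m$ and \eqref{count} holds, then a generic pair in $\cF_p\times\cR_q$ is regularly identifiable.
\item If $\sum_{l<N}\big(2\lfloor(lp+q)/m\rfloor+1\big)<2p/g+2q+2$, then no pair in $\cF_p\times\cR_q$ is identifiable.
\end{enumerate}
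\end{theorem}

\begin{proof}
Part (1) follows from Propositions \ref{oned}, \ref{zoom} and \ref{rigid}. In (2), the left side counts the samples that can be nonzero, and the right side is $\dim\cE$. So every nonempty fiber of $F$ has positive dimension.
\end{proof}

Fix $m$ and $N\ge3$, and let $p\to\infty$ with $q/p\to\theta\in(0,\infty)$. Then (1) eventually applies if $\binom N2+N\theta>\lceil m/g\rceil+m\theta$, and (2) eventually applies if $\binom N2+N\theta<m/g+m\theta$. So the two parts nearly match for every ratio of the supports. For equal supports we obtain our main result.

\begin{theorem}\label{main}
Let $m\ge2$.
\begin{enumerate}
\item If $r\ge5m$, then
\[
\sqrt{3m}-1<N^*(m,r)\le\left\lceil\sqrt{(3m+1)\,\frac{r+m}{r-2m}}\ \right\rceil\le\big\lceil\sqrt{6m+2}\,\big\rceil .
\]
\item Suppose that $3m$ is not a product of two consecutive integers, which is the case for every odd $m$. If $r\ge6m^2$, then $N^*(m,r)$ is the integer nearest to $\sqrt{3m}$. With fewer time levels, almost every pair in $\cL_r\times\R^{2r+1}$ lies on a curve of such pairs with identical samples.
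\end{enumerate}
\end{theorem}

\begin{proof}
We first pass from $\cE$ to low pass filters. Let $g=2$ and $p=q=r$. The real symmetric filters in $\cF_r$ with $\hat a(0)=1$ form an affine space of dimension $r$, whose Lebesgue measure we use. The set $\cL_r$ is convex. It has nonempty interior, since it contains $\hat a(\xi)=\phi(\cos2\pi\xi)$ for all real polynomials $\phi(t)$ of degree at most $r$ that are close to $(1+t)/2$ and have $\phi(1)=1$.

Suppose that a generic pair in $\cE$ is regularly identifiable, and let $\Delta\ne0$ be a polynomial vanishing at all other pairs. Regular identifiability is invariant under $a\mapsto\lambda a$, $\lambda\ne0$. For some such $\lambda$, the polynomial $\Delta(\lambda a,x)$ is not identically zero on $\{\hat a(0)=1\}$. Hence almost every pair in $\cL_r\times\R^{2r+1}$ is regularly identifiable. For $a\in\cL_r$, the coefficient of $z$ is
\[
a_1=2\int_0^{1/4}\big(\hat a(\xi)-\hat a(\tfrac12-\xi)\big)\cos(2\pi\xi)\,d\xi>0 .
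\]
So $a(\zeta z)$ is symmetric only for $\zeta=\pm1$, and $\zeta=-1$ gives an increasing symbol. Therefore $N^*\le N$.

Conversely, at most $N(N+1)r/m+N$ samples can be nonzero. Suppose that
\begin{equation}\label{few}
N(N+1)r/m+N<3r+1 .
\end{equation}
Near almost every pair in $\cL_r\times\R^{2r+1}$, the real data map then has constant rank less than $3r+1$. By the constant rank theorem, such a pair lies on a curve of pairs with identical samples.

Put $s=\lfloor r/m\rfloor-1$ and $\mu=m+\lceil m/2\rceil\le(3m+1)/2$. Condition \eqref{count} reads
\begin{equation}\label{equal}
\binom{N+1}2s-2N+5\ge\mu(s+3).
\end{equation}

(1) If $N\le\sqrt{3m}-1$, then $N(N+2)<3m$, and \eqref{few} holds because $r\ge m$. Now let $N$ be the first of the two upper bounds, so that $N\ge3$. We have $s\ge4$ and $1+3/s\le(r+m)/(r-2m)$. The left side of \eqref{equal} is therefore at least $N^2s/2\ge\mu(s+3)$, and Theorem \ref{unequal} applies.

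(2) Here $m\ge3$. The integer $N$ nearest to $\sqrt{3m}$ satisfies $N\ge3$ and $N(N-1)<3m<N(N+1)$. The number $N(N+1)$ is even and is never congruent to $1$ modulo $3$. So it is at least $3m+3$ for odd $m$, and at least $3m+2$ for even $m$. In both cases $\binom{N+1}2\ge\mu+1$, and \eqref{equal} holds once $s\ge3\mu+2N-5$. Since $2N\le2\sqrt{3m}+1\le m+4$, we have
\[
3\mu+2N-5\le(11m+1)/2\le6m-1\le s .
\]
Thus $N^*\le N$. For $N'<N$ we have $N'(N'+1)\le3m-1$ and $N'\le r/m$, so \eqref{few} holds for $N'$.
\end{proof}

\section{Noise-free recovery in higher dimensions}\label{higher}

In this section $d$ is arbitrary, $p=q=r$, and $s=P=Q$. Put
\[
\Sigma_N=1^d+2^d+\dots+N^d .
\]
Propositions \ref{rigid} and \ref{zoom} hold in every dimension, so only (H) needs a new proof. We start from polynomials supported at the corners of a cube and then perturb them.

Regard $\cP_1$ as the $2^d$-dimensional space of multiaffine polynomials in $\tau=(\tau_1,\dots,\tau_d)$, and let $V=\bigoplus_{l<N}\cP_l$, so that $\dim V=\Sigma_N$. For $\alpha,\eta,\eta'\in\cP_1$ define vectors of $V$ by
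\[
\nu_\alpha=(\alpha^l)_l,\qquad \nu'_\alpha(\eta)=(l\alpha^{l-1}\eta)_l,\qquad \nu''_\alpha(\eta,\eta')=(l(l-1)\alpha^{l-2}\eta\eta')_l .
\]
Throughout this section we set $\beta_j=0$ and $h_j=0$ for $j>M'$.

\begin{lemma}\label{corner}
Let $N\ge3$ and $\Sigma_N\ge M+M'+2^d$. For generic $\alpha_1,\dots,\alpha_M$, $\beta_1,\dots,\beta_{M'}$ in $\cP_1$ the following hold.
\begin{enumerate}
\item The vectors $\nu_{\alpha_j}$ $(j\le M)$ and $\nu'_{\alpha_j}(\beta_j)$ $(j\le M')$ are linearly independent. Denote their span by $E$.
\item If $j\le M$, $\eta\in\cP_1$, $\kappa\in\C$ and $\nu'_{\alpha_j}(\eta)+\kappa\,\nu''_{\alpha_j}(\beta_j,\beta_j)\in E$, then $\kappa\beta_j=0$ and $\eta\in\C\beta_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vectors $\nu_\alpha$ span $V$. Indeed, for $\alpha=\lambda\prod_i(1+\lambda_i\tau_i)$ the coordinates of $\nu_\alpha$ are nonzero multiples of distinct monomials in $\lambda,\lambda_1,\dots,\lambda_d$. So a generic $\nu_\alpha$ lies outside a given proper subspace $W$.

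If $W$ has codimension at least two, then generic $\nu_\alpha$ and $\nu'_\alpha(\beta)$ are independent modulo $W$ (cf.\ \cite{CM}). To see this, apply to $\nu_\alpha$ two independent functionals that vanish on $W$. This gives linearly independent polynomials $\phi(\alpha)$ and $\psi(\alpha)$. Since $\psi/\phi$ is not constant, the determinant $\phi\,\partial_\beta\psi-\psi\,\partial_\beta\phi$ is not identically zero.

Fix $j$. Take $\nu_{\alpha_j}$, the vectors $\nu'_{\alpha_j}(\eta)$ for $\eta$ in a basis of $\cP_1$, and, if $j\le M'$, the vector $\nu''_{\alpha_j}(\beta_j,\beta_j)$ with $\beta_j\neq0$. Their components $l=0,1,2$ show that they are independent. Adjoin the vectors in (1) that belong to the other indices, one index at a time. The final list has $M+M'+2^d\le\dim V$ members, so by the two observations above it is generically independent. This holds for every $j$, and it implies (1) and (2).
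\end{proof}

\begin{proposition}\label{multid}
Let $N\ge3$, $\Sigma_N\ge M+M'+2^d$ and $R=(d+1)(M+M')$. If $P=Q=s\ge7R^3$, then \textup{(H)} holds.
\end{proposition}

\begin{proof}
Put $\tau_i=t_i^s$ and $\one=(1,\dots,1)$. Every polynomial in $t$ can be written uniquely as $\sum_\rho t^\rho\phi_\rho(\tau)$, where $\rho$ runs over $\{0,\dots,s-1\}^d$. We identify this set with $(\Z/s\Z)^d$ and call its elements classes. Let $I(\rho)=\{i:\rho_i\le2\}$, and call $\rho$ a \emph{seam} if $I(\rho)\ne\emptyset$. For a polynomial in $\cP_{s+2}$, the component $\phi_\rho$ is multiaffine and depends only on the $\tau_i$ with $i\in I(\rho)$. In particular, it is constant if $\rho$ is not a seam.

\emph{Step 1. Choice of exponents.}
Let $c_k=3(k+Rk^2)$ for $0\le k\le R$. The differences $c_k-c_{k'}$, $k\ne k'$, are distinct multiples of $3$. Indeed, for $k>k'$ the residue of $(c_k-c_{k'})/3$ modulo $R$ determines $k-k'$, and the value then determines $k+k'$. Also $s\ge2c_R+3$.

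Given a seam $\rho$, call $k\ge1$ \emph{good} if $\rho+(c_k-c_{k'})\one$ is not a seam for any $k'\in\{0,\dots,R\}\setminus\{k\}$. Two of the differences are at distance at least $3$ modulo $s$. So, for each coordinate $i$, at most one pair $k\neq k'$ has $\rho_i+c_k-c_{k'}\in\{0,1,2\}$ modulo $s$. Hence all but at most $d$ indices are good. Split $\{1,\dots,R\}$ into sets $C_j$ $(j\le M)$ and $C_j'$ $(j\le M')$ of $d+1$ elements each. For every seam, each of these sets contains a good index.

\emph{Step 2. Perturbation.}
Choose $\alpha_j(\tau)$ and $\beta_j(\tau)$ as in Lemma \ref{corner}, with all $2^d$ coefficients of $\beta_j$ nonzero for $j\le M'$. Let $G_\epsilon$ be the linear map given by the left side of \eqref{model} for the polynomials
\[
\alpha_j(\tau)+\epsilon\sum_{k\in C_j}t^{c_k\one}\quad(j\le M),\qquad \beta_j(\tau)+\epsilon\sum_{k\in C'_j}t^{c_k\one}\quad(j\le M'),
\]
which lie in $\cP_s$. Then $G_\epsilon=G^{(0)}+\epsilon G^{(1)}+\cdots$, and the $l$-th component of $G^{(1)}(h,v)$ is
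\[
\sum_{j\le M}\sum_{k\in C_j}t^{c_k\one}\big(l\alpha_j^{l-1}v_j+l(l-1)\alpha_j^{l-2}\beta_jh_j\big)+\sum_{j\le M'}\sum_{k\in C_j'}t^{c_k\one}\,l\alpha_j^{l-1}h_j .
\]
Suppose that no $G_\epsilon$ is injective. Then there is a kernel vector $w_0+\epsilon w_1+\cdots$, polynomial in $\epsilon$, with $w_0=(h,v)\ne0$. It satisfies
\begin{equation}\label{first}
G^{(0)}w_0=0,\qquad G^{(1)}w_0+G^{(0)}w_1=0 .
\end{equation}
The map $G^{(0)}$ preserves classes. On a class that is not a seam, it is injective with image $E$, by Lemma \ref{corner}(1). So $w_0$ is supported on the seams.

\emph{Step 3. The seams.}
Fix a seam $\rho$, and denote the components of $w_0$ in this class by $h_{j,\rho}$ and $v_{j,\rho}$. For $k\ge1$ write $\rho+c_k\one=\rho'+s\,e(k)$, with $\rho'\in\{0,\dots,s-1\}^d$ and $e(k)\in\{0,1\}^d$. Since $2+c_k<s$, the vector $e(k)$ vanishes on $I(\rho)$. Thus $\tau^{e(k)}h_{j,\rho}$ and $\tau^{e(k)}v_{j,\rho}$ lie in $\cP_1$.

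Let $k$ be good. Then $\rho'$ is not a seam, and the only contribution to $G^{(1)}w_0$ in class $\rho'$ comes from the index $k$ and the class $\rho$. So the second equation in \eqref{first} gives
\begin{align}
\nu'_{\alpha_j}(\tau^{e(k)}h_{j,\rho})&\in E&&\text{for good }k\in C_j',\label{eqh}\\
\nu'_{\alpha_j}(\tau^{e(k)}v_{j,\rho})+\nu''_{\alpha_j}(\beta_j,\tau^{e(k)}h_{j,\rho})&\in E&&\text{for good }k\in C_j.\label{eqv}
\end{align}

We use the following observation. If $\phi$ depends only on the $\tau_i$ with $i\in I(\rho)$, and $\tau^{e(k)}\phi\in\C\beta_j$ for one $k$, then $\tau^{e(k')}\phi=\phi\in\C\beta_j$ for all $k'$. This is clear for $\phi=0$. If $\phi\ne0$, then $j\le M'$ and all coefficients of $\beta_j$ are nonzero. This forces $e(k)=0$ and $I(\rho)=\{1,\dots,d\}$, so every $e(k')$ vanishes.

By \eqref{eqh}, Lemma \ref{corner}(2) and the observation, there are numbers $\kappa_j$ with $\tau^{e(k)}h_{j,\rho}=h_{j,\rho}=\kappa_j\beta_j$ for all $k$. For $j>M'$ this is trivial. Applying the same two facts to \eqref{eqv}, we get $h_{j,\rho}=0$ and $v_{j,\rho}=\lambda_j\beta_j$ for some numbers $\lambda_j$. In class $\rho$, the first equation in \eqref{first} now reads $\sum_{j\le M'}\lambda_j\alpha_j^l\beta_j=0$ for all $l<N$. Hence $\sum_{j\le M'}\lambda_j\nu'_{\alpha_j}(\beta_j)=0$, and Lemma \ref{corner}(1) gives $v_{j,\rho}=0$ for all $j$. So $w_0$ vanishes on every seam, which contradicts $w_0\ne0$.
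\end{proof}

\begin{theorem}\label{maind}
Let $d\ge1$ and $m\ge2$, and let the filters be arbitrary $(g=1)$ or symmetric $(g=2)$.
\begin{enumerate}
\item If $N\ge3$, $\Sigma_N\ge M+M'+2^d$ and $r\ge60(d+1)^3m^{3d+1}$, then a generic pair in $\cF_r\times\cR_r$ is regularly identifiable.
\item If $\Sigma_N<M+M'$ and $r$ is sufficiently large, then no pair in $\cF_r\times\cR_r$ is identifiable.
\end{enumerate}
Let $N_1$ be the least $N$ with $\Sigma_N\ge M+M'$. For all sufficiently large $r$, depending on $m$ and $d$, the least number of time levels that identifies a generic pair is $N_1$ or $N_1+1$. For fixed $d$ and $m\to\infty$,
\[
N_1\sim\big((d+1)(1+1/g)\big)^{1/(d+1)}\,m^{d/(d+1)} .
\]
\end{theorem}

\begin{proof}
In (1) we have $s\ge56(d+1)^3M^3\ge7R^3$, so Propositions \ref{multid}, \ref{zoom} and \ref{rigid} apply. For (2), the number of samples that can be nonzero is
\[
\sum_{l=1}^N\big(2\lfloor lr/m\rfloor+1\big)^d=\frac{\Sigma_N}M(2r)^d+O(r^{d-1}),
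\]
while $\dim\cE=(1+1/g)(2r)^d+O(r^{d-1})$. Since $\Sigma_N$ is an integer, the hypothesis gives $\Sigma_N<(1+1/g)M$. So for large $r$ every nonempty fiber of $F$ has positive dimension. Finally, $N_1\ge2$ and $\Sigma_{N_1+1}\ge\Sigma_{N_1}+2^d$, so (1) applies to $N_1+1$. The asymptotic formula follows from $\Sigma_N\sim N^{d+1}/(d+1)$.
\end{proof}

\section{Perturbation Analysis}\label{perturb}

We measure pairs and data in the $\ell^\infty$ norm of their coefficients.

\begin{proposition}
Let $f\in\cE$ be regularly identifiable, let $\mathcal O$ be the finite set of its modulations that lie in $\cE$, and let $\mathcal K\subset\cE$ be a compact set containing $f$. There is a constant $C$ such that
\[
\operatorname{dist}(f',\mathcal O)\le C\,\|F(f')-F(f)\|_\infty\qquad\text{for all }f'\in\mathcal K .
\]
In particular, if $\|\tilde y-F(f)\|_\infty\le\epsilon$ and $\tilde f$ minimizes $\|F(\cdot)-\tilde y\|_\infty$ over $\mathcal K$, then $\operatorname{dist}(\tilde f,\mathcal O)\le2C\epsilon$.
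\end{proposition}

\begin{proof}
The differential of $F$ is injective at each point of $\mathcal O$. By Taylor's formula, the inequality holds on an open neighborhood of $\mathcal O$. On the rest of $\mathcal K$, which is compact, $\|F(f')-F(f)\|_\infty$ has a positive lower bound and the left side is bounded. The last statement follows from $\|F(\tilde f)-F(f)\|_\infty\le2\epsilon$.
\end{proof}

For odd $m$, the proof of Theorem \ref{main} shows that this applies with $\mathcal O=\{f\}$ to almost every $f\in\cL_r\times\R^{2r+1}$, at the numbers of time levels shown there to be sufficient. The constant $C$ depends on $f$, $\mathcal K$, $m$ and $N$, and it may be very large.

\section{Examples}\label{examples}

\begin{example}
Table \ref{tab} compares the bound of \cite{Tang} with Theorem \ref{main}.

\begin{table}[ht]
\caption{Time levels for almost every low pass filter and real state}\label{tab}
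\centering
\begin{tabular}{lccccc}
\toprule
$m$ & 3 & 5 & 15 & 33 & 101\\
\midrule
Generalized Prony method & 6 & 10 & 30 & 66 & 202\\
Sufficient for $r\ge5m$ & 5 & 6 & 10 & 15 & 25\\
Exact minimum for $r\ge6m^2$ & 3 & 4 & 7 & 10 & 17\\
\bottomrule
\end{tabular}
\end{table}
\end{example}

\begin{example}
Let $d=2$, $m=15$ and $g=2$, so that one site in $225$ carries a sensor. Then $M+M'=338$, $\Sigma_9=285$ and $\Sigma_{10}=385$. By Theorem \ref{maind}, a generic pair needs exactly $10$ time levels when $r$ is large. A Prony problem with $225$ nodes uses $450$. For $d=3$, $m=9$ and $g=2$ the corresponding numbers are $8$ and $1458$.
\end{example}

\begin{example}
The words ``almost every'' cannot be removed from the definition of $N^*$. Let $d=1$, $r\ge5m^2$ and $N=2m-1$, and take two different filters $a,a'\in\cL_1\subset\cL_r$. The equation $F(a,x)=F(a',x')$ is a homogeneous linear system in $4r+2$ real unknowns. It has at most $(2m-1)(2r/m+5)<4r+2$ nontrivial equations, so it has a solution $(x,x')\neq(0,0)$. The Laurent polynomials $a(\zeta z)$, $\zeta\in\Gamma$, are distinct, and $N\ge m$. By \eqref{poisson} and the Vandermonde determinant, $F(a,x)=0$ only for $x=0$, and the same is true of $a'$. So both states are nonzero. Thus, for $r\ge 5m^2$, the $2m$ time levels of \cite{Tang} are needed if every pair with a nonzero state is to be recovered.
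\end{example}

\section{Conclusion}\label{conclusion}

A known support bound couples the Prony problems at different frequencies. For generic pairs with large supports, this coupling lowers the number of time levels essentially to the limit set by counting unknowns. The limit is the integer nearest to $\sqrt{3m}$ for low pass filters and real states on $\Z$, when $m$ is odd and $r\ge6m^2$. It is of order $m^{d/(d+1)}$ for large cubes in $\Z^d$.

Three questions remain open. The first is the threshold when a support bound is smaller than $4m$, which our theorems do not cover. The second is the size of the stability constant in terms of $m$ and $r$. The third is whether a generic pair can be computed in polynomial time from $o(m)$ time levels.

\end{document}
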